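\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\viid}{\hat\zeta^2_{\mathrm{iid}}}

\begin{document}
\title{Minimax Variance Estimation for Q-Function Estimators in Finite-Horizon MDP Tree Search with Nearly Tied Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue et al.\ recently decomposed the variance of a Q-function estimator in Markov decision process (MDP) tree search in terms of the variances of the successor value estimates. We extend their decomposition through the maximization over actions, allowing ties and near ties. The extension shows that their recursive variance estimator can be wrong, in the limit, by a factor exponential in the horizon. We then construct a node-local estimator based on deconvolution. Suppose that rewards are bounded, the noise is nondegenerate, and the sample sizes are predetermined, balanced, and at least $n$. If every state with nearly tied best actions has transition probability at most $\rho$, the relative error is $n^{-1/2}+\rho^{1/4}$ up to logarithmic factors. This holds at every node, for every fixed horizon, and for any number of states. A matching lower bound shows that no estimator improves either exponent. In particular, uniformly consistent variance estimation requires $\rho\to0$.
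\end{abstract}

\section{Introduction}
Tree search algorithms for finite-horizon Markov decision processes (MDPs) estimate Q-functions by alternating two operations: averaging over sampled transitions and maximizing over actions. Selection rules such as optimal computing budget allocation~\cite{li} need the variance of the resulting estimates. Yue, Xu, Chen, El-Amine, and Fu~\cite{yue} gave an exact variance decomposition for the averaging step, which takes the variances of the successor value estimates as inputs. At the maximization step, their estimator passes up the variance estimate of the empirically best action. Their consistency theorem assumes that the resulting successor estimates are already accurate, and this can fail when actions are nearly tied.

Other treatments of the maximization step fall into two groups. The first fixes the MDP and lets the sample size grow. Extending the fixed-policy analysis in~\cite{mannor}, Zhu, Dong, and Lam~\cite{zhu} obtained the asymptotic variance of discounted Q-value estimates under a unique optimal policy, and a non-Gaussian limit under ties. Such limits can be estimated pointwise by modified resampling~\cite{fang}, although nondifferentiable functionals have no regular estimators~\cite{hirano}. Lu et al.~\cite{lu} recover normality under ties by smoothing the Bellman equation, which changes the value estimator. The second group propagates Gaussian moments through the maximum~\cite{clark,tesauro} to approximate a posterior distribution. We are not aware of a result in either group that estimates the sampling variance of the Bellman estimator consistently and uniformly over near ties, or that determines when this is possible.

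In this paper, we determine the minimax rate for this problem, in the sampling model of~\cite{yue} and under the conditions stated in Section~\ref{sec:var}. That section extends the decomposition through the maximization step (Theorem~\ref{thm:var}). Section~\ref{sec:est} computes the error of the estimator of~\cite{yue} under ties (Theorem~\ref{thm:old}) and gives an estimator with relative error $n^{-1/2}+\rho^{1/4}$ up to logarithms (Theorem~\ref{thm:upper}). No accuracy assumption on successor estimates is needed, because their accuracy is proved by induction over the tree. Section~\ref{sec:lower} proves the matching lower bound (Theorem~\ref{thm:lower}), and Section~\ref{sec:concl} concludes.

Our method draws on statistical deconvolution. Fourier kernels and oscillating alternatives are classical there~\cite{fan}, and very smooth linear functionals are known to admit polynomial rates under Gaussian noise~\cite{butucea,pensky}; see~\cite{pw} for a general theory of separable functionals. Those results assume a known noise law. In a search tree, the noise is only approximately Gaussian, and its variance is the quantity being estimated from the same data. The main technical step is to show that these errors do not degrade the rate from one period to the next.

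\section{Variance Propagation Through the Bellman Maximum}\label{sec:var}
Consider an undiscounted finite MDP with horizon at most $H$, rewards in $[0,1]$, and time included in the state. We assume a tree structure: each nonterminal state $s$ other than the root is a successor of exactly one state-action pair, with transition probability $p(s)>0$.

A pair $z=(s,a)$ has successors $s_1,s_2,\dots$ with probabilities $p_1,p_2,\dots$. It receives a predetermined number $N(z)$ of i.i.d.\ samples $(R_j,I_j)$ of the reward and the successor index, independently of all other pairs. Thus the independence hypothesis of \cite[Theorem~1]{yue} holds at every pair. Put $N(s)=\sum_aN(s,a)$, write $N$ for $N(z)$ when $z$ is clear, and let $\hat p_i$ be the empirical transition frequencies. The estimators are
\begin{equation}\label{eq:Q}
\hat Q(z)=\frac1N\sum_{j=1}^N\bigl(R_j+\hat V(s_{I_j})\bigr),\qquad
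\hat V(s)=\max_a\hat Q(s,a),
\end{equation}
with $\hat V=0$ at terminal states. Define
\[
q(z)=\E\hat Q(z),\quad \zeta^2(z)=\Var\hat Q(z),\quad
m(s)=\E\hat V(s),\quad \zeta^2(s)=\Var\hat V(s),
\]
and let $\sigma^2(z)=\Var(R_1+m(s_{I_1}))$ be the combined reward and transition variance. Terminal successors contribute zero to the sums over $i$ below and are omitted from them. All inductions run backward from the last period.

\subsection{Previous Work}
With $Y_i=\hat V(s_i)-m(s_i)$, we have
\begin{equation}\label{eq:split}
\hat Q(z)-q(z)=\frac1N\sum_j\bigl(R_j+m(s_{I_j})-q(z)\bigr)+\sum_ip_iY_i+\sum_i(\hat p_i-p_i)Y_i .
\end{equation}
The three terms are uncorrelated, which gives the decomposition in \cite[Theorem~1]{yue}:
\begin{equation}\label{eq:yue}
\zeta^2(z)=\frac{\sigma^2(z)}N+\sum_ip_i^2\zeta^2(s_i)+\frac1N\sum_ip_i(1-p_i)\zeta^2(s_i).
\end{equation}
Let $\viid(z)$ be $1/N$ times the sample variance of the summands in \eqref{eq:Q}, and let $\hat a$ maximize $\hat Q(s,\cdot)$. The estimator of~\cite{yue} is
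\begin{equation}\label{eq:old}
\hat\zeta^2(z)=\viid(z)+\sum_i\hat p_i^2\hat\zeta^2(s_i),\qquad
\hat\zeta^2(s)=\hat\zeta^2(s,\hat a).
\end{equation}
Equation \eqref{eq:yue} supports the first half of \eqref{eq:old}. It does not relate $\zeta^2(s)$ to $\zeta^2(s,\cdot)$, and we now supply that relation.

\subsection{Variance of the Value and Q-Function Estimators}
Fix an accuracy parameter $\eps$, and put $\ell=\log(1/\eps)$ and $\lambda=\ell^3$. The \emph{gap} of a vector is its largest entry minus its second largest entry, and is infinite if there is only one entry. A state $s$ is \emph{contested} if the gap of $\sqrt{N(s)}\,q(s,\cdot)$ is less than $2\lambda$. We assume the following at all pairs $z=(s,a)$, for some $\kappa\ge1$.
\begin{itemize}
\item[(A1)] \emph{Nondegenerate noise:} $\sigma^2(z)\ge1/\kappa$.
\item[(A2)] \emph{Balanced sampling:} $N(s,a)\ge N(s)/\kappa$ and $N(s_i)\ge p_iN(z)/\kappa$.
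\item[(A3)] $N(z)\ge n$, and every contested state $s'$ other than the root has $p(s')\le\rho$.
\end{itemize}
Condition (A2) limits each state to $\kappa$ actions and gives each successor a fixed fraction of its proportional share of samples. The number of successors is unrestricted. If all transition probabilities into nonterminal states are at most $\rho$, then (A3) places no restriction on the gaps.

Throughout, $C$ and $c$ are positive constants depending only on $H$ and $\kappa$, as do the constants in $O(\cdot)$. We take $\eps\le\eps_0(H,\kappa)$ sufficiently small. We write $A\lesssim B$ for $A\le C\ell^CB$. A quantity is \emph{negligible} if, for every $r$, it is at most $C(H,\kappa,r)\eps^r$ in absolute value. A variable $X$ is \emph{sub-Gaussian} if $\E e^{tX}\le e^{Ct^2}$ for all real $t$. The Euclidean norm is $|\cdot|$ and the $L^r$ norm is $\|\cdot\|_r$. When $\eps\ge n^{-1/2}$, the assumptions give
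\begin{equation}\label{eq:basic}
\frac{p_i}{N(s_i)}\le\frac\kappa N,\qquad
\sum_i\frac{p_i^2}{N(s_i)}\le\frac\kappa N,\qquad
\frac1{N(s_i)}\le\eps^2 .
\end{equation}

Call a nonterminal successor \emph{light} if $p_i\le\rho$ and \emph{heavy} otherwise. A heavy successor is uncontested, so $q(s_i,\cdot)$ has a unique maximizer $a_i^*$. Write $z_i^*=(s_i,a_i^*)$ and define
\begin{equation}\label{eq:L}
L(z)=\frac1N\sum_j\bigl(R_j+m(s_{I_j})-q(z)\bigr)+\sum_{i\text{ light}}p_iY_i+\sum_{i\text{ heavy}}p_iL(z_i^*).
\end{equation}
The \emph{blocks} of $z$ are defined recursively. Each sample of $z$ is one block. All the data in the subtree of a light successor form one block. A heavy successor contributes the blocks of $z_i^*$. The blocks are independent, and $L(z)=\sum_j\xi_j$ has one centered summand for each block.

\begin{lemma}\label{lem:lin}
Assume (A1)--(A3) and $\max\{n^{-1/2},\rho^{1/2}\}\le\eps\le\eps_0$.
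\begin{itemize}
\item[(i)] $\sqrt N(\hat Q(z)-q(z))$, $\sqrt{N(s)}(\hat V(s)-m(s))$, and $\sqrt NL(z)$ are sub-Gaussian.
\item[(ii)] Let $s$ be uncontested and let $a^*$ maximize $q(s,\cdot)$. Outside an event of negligible probability, $\hat a=a^*$ and the gap of $\sqrt{N(s)}\,\hat Q(s,\cdot)$ is at least $\lambda$. Also, $\sqrt{N(s)}\,\|\hat V(s)-\hat Q(s,a^*)\|_2$ is negligible.
\item[(iii)] $\|\hat Q(z)-q(z)-L(z)\|_2\le C\eps/\sqrt N$ and $\sum_j\E\xi_j^4\le C\eps^2/N^2$.
\item[(iv)] $\|N\viid(z)-\sigma^2(z)\|_2\le C\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given the $Y_i$, the estimator $\hat Q(z)$ averages $N$ i.i.d.\ variables in $[0,H]$ with mean $q(z)+\sum_ip_iY_i$. Hoeffding's lemma, induction, and \eqref{eq:basic} give
\[
\E e^{t(\hat Q(z)-q(z))}\le\exp\Bigl(\frac{t^2H^2}{8N}+Ct^2\sum_i\frac{p_i^2}{N(s_i)}\Bigr)\le e^{Ct^2/N}.
\]
The same calculation applies to the independent terms in \eqref{eq:L}. Put $M_s=\max_a|\hat Q(s,a)-q(s,a)|$. By (A2), $\mathbb P(\sqrt{N(s)}M_s>t)\le Ce^{-ct^2}$. Since $|\hat V(s)-\max_aq(s,a)|\le M_s$, centering gives the claim for $\hat V(s)$.

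(ii) The first assertion holds when $\sqrt{N(s)}M_s\le\lambda/2$, which fails with probability at most $Ce^{-c\lambda^2}$. The difference $\hat V(s)-\hat Q(s,a^*)$ vanishes on that event and always lies in $[0,2M_s]$. H\"older's inequality gives the second assertion.

(iii) By \eqref{eq:split}, the residual equals
\[
\sum_i(\hat p_i-p_i)Y_i+\sum_{i\text{ heavy}}p_i\bigl(Y_i-L(z_i^*)\bigr).
\]
The first sum has second moment at most $\sum_ip_i\zeta^2(s_i)/N\le C\eps^2/N$. The second sum has independent centered terms. By (ii) and induction, its second moment is at most $C\eps^2\sum_ip_i^2/N(s_i)\le C\eps^2/N$. Similarly,
\[
\sum_j\E\xi_j^4\le\frac C{N^3}+C\sum_{i\text{ light}}\frac{p_i^4}{N(s_i)^2}+C\eps^2\sum_{i\text{ heavy}}\frac{p_i^4}{N(s_i)^2}\le\frac{C(\eps^2+\rho)}{N^2}.
\]

(iv) The sample variance of the bounded i.i.d.\ variables $R_j+m(s_{I_j})$ is within $C/\sqrt N$ of $\sigma^2(z)$ in $L^2$. The sample standard deviation is a seminorm and is bounded here. Hence adding $Y_{I_j}$ to the $j$th variable changes the sample variance by at most $C(N^{-1}\sum_jY_{I_j}^2)^{1/2}$, whose $L^2$ norm is at most $C\eps$.
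\end{proof}

For $\mu\in\mathbb R^J$, $u\in(0,\infty)^J$, and independent standard normal variables $Z_a$, define
\[
G(\mu,u)=\Var\Bigl(\max_{1\le a\le J}\,(\mu_a+\sqrt{u_a}\,Z_a)\Bigr).
\]
We use Rio's theorem~\cite{rio} (see also~\cite{bobkov}): if $\xi_j$ are independent and centered with total variance $u>0$, then $\sum_j\xi_j$ can be coupled with an $\mathcal N(0,u)$ variable at $L^2$ distance at most an absolute constant times $(\sum_j\E\xi_j^4/u)^{1/2}$.

\begin{theorem}[Variance recursion]\label{thm:var}
Assume (A1)--(A3) and $\max\{n^{-1/2},\rho^{1/2}\}\le\eps\le\eps_0$. For every nonterminal state $s$ and every pair $z$,
\begin{align}
\zeta^2(s)&=(1+O(\eps))\,G\bigl(q(s,\cdot),\zeta^2(s,\cdot)\bigr),\label{eq:state}\\
\zeta^2(z)&=(1+O(\eps))\Bigl[\frac{\sigma^2(z)}{N(z)}+\sum_ip_i^2\,G\bigl(q(s_i,\cdot),\zeta^2(s_i,\cdot)\bigr)\Bigr].\label{eq:pair}
\end{align}
\end{theorem}

\begin{proof}
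Put $\mu=\sqrt{N(s)}\,q(s,\cdot)$. The variables $\sqrt{N(s)}(\hat Q(s,a)-q(s,a))$ are independent across $a$. Their variances $u_a$ lie in $[1/\kappa,C]$ by \eqref{eq:yue}, (A1), and Lemma~\ref{lem:lin}(i). By Lemma~\ref{lem:lin}(iii) and Rio's theorem, they can be coupled with the $\sqrt{u_a}Z_a$ at $L^2$ distance $O(\eps)$. The maximum is Lipschitz and the standard deviation is a seminorm, so
\[
\bigl|\sqrt{N(s)}\,\zeta(s)-\sqrt{G(\mu,u)}\bigr|\le C\eps .
\]
Let $\pi_a$ be the probability that coordinate $a$ attains the Gaussian maximum. By Gaussian integration by parts, the covariance of that maximum with $Z_a$ is $\sqrt{u_a}\,\pi_a$. Bessel's inequality gives $G(\mu,u)\ge\sum_au_a\pi_a^2\ge\kappa^{-2}$. Rescaling proves \eqref{eq:state}. Finally, the last term of \eqref{eq:yue} is $O(\eps^2/N)$ and the first is at least $1/(\kappa N)$, which proves \eqref{eq:pair}.
\end{proof}

For two actions with equal variances, $G$ is a special case of the formulas in~\cite{clark}. The maximum is the average plus half the absolute difference, and these two terms are independent. Therefore
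\begin{equation}\label{eq:two}
G\bigl((\mu_1,\mu_2),(u,u)\bigr)=u\Bigl[1-2b\Bigl(\frac{\mu_1-\mu_2}{\sqrt{2u}}\Bigr)\Bigr],\qquad
b(\theta)=\E(Z+\theta)_+\,\E(Z-\theta)_+ .
\end{equation}
At a tie, the bracket equals $1-1/\pi$, whereas \eqref{eq:old} uses the value $1$.

\section{Uniformly Consistent Estimation}\label{sec:est}
We first show that this discrepancy compounds over the horizon, and then replace the second half of \eqref{eq:old}.

\subsection{Behavior of $\hat\zeta^2$ under ties}
\begin{theorem}\label{thm:old}
Consider a tree of horizon $H$ with two actions per state, $k$ equally likely successors per pair, and independent Bernoulli$(1/2)$ rewards. Give each pair with $h$ periods remaining $N_h=n(2k)^{h-1}$ samples. As $n,k\to\infty$, at a root pair $z_0$,
\[
\frac{\hat\zeta^2(z_0)}{\zeta^2(z_0)}\xrightarrow{\;p\;}\frac{2^H-1}{\sum_{j=0}^{H-1}(2-2/\pi)^j}.
\]
\end{theorem}

\begin{proof}
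The assumptions hold with $\kappa=4$ and $\rho=1/k$. Take $\eps=\min\{n,k\}^{-1/2}$. By symmetry, Theorem~\ref{thm:var}, and \eqref{eq:two}, a pair with $h$ periods remaining has $N_h\zeta^2(z)\to v_h$, where $v_1=1/4$ and $v_{h+1}=1/4+2(1-1/\pi)v_h$.

We claim that $N_h\hat\zeta^2(z)\to v_h'$ in $L^1$, where $v_1'=1/4$ and $v_{h+1}'=1/4+2v_h'$. Lemma~\ref{lem:lin}(iv) handles $\viid$. If the claim holds for $h$, then $N_h\hat\zeta^2(s_i)\to v_h'$ in $L^1$, because the error of the selected action is at most the sum of the two errors. These variables are identically distributed and independent of $\hat p$. Moreover, $k\sum_i\hat p_i^2=1+k\sum_i(\hat p_i-1/k)^2\to1$ in $L^1$. Substitution in \eqref{eq:old} proves the claim for $h+1$. The stated limit is $v_H'/v_H$.
\end{proof}

The limit exceeds $1$ for $H\ge2$ and grows like $(1-1/\pi)^{-H}$. This does not contradict the consistency theorem in~\cite{yue}, since its assumption on successor variance estimates fails here.

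\subsection{A deconvolution estimator}
By Theorem~\ref{thm:var}, we need to estimate $G(\mu,u)$ from one approximately $\mathcal N(\mu,\operatorname{diag}u)$ observation. Evaluating $G$ at that observation leaves a bias of constant order. We instead use an estimate with small bias and large variance. Its noise is then averaged out over the successors.

Write $\tilde f(\omega)=\int e^{\mathrm i\omega\cdot x}f(x)\,dx$ and $|\omega|_u^2=\sum_au_a\omega_a^2$. Let $\phi_u$ be the $\mathcal N(0,\operatorname{diag}u)$ density on $\mathbb R^J$, where $J\le\kappa$, and let $\max(y)$ be the largest coordinate of $y$. Define
\begin{gather*}
h_u(y)=\frac12\int\bigl(\max(y+w)-\max(y-w)\bigr)^2\phi_{u/2}(w)\,dw,\\
\tilde K_u(\omega)=\frac1{e^{-|\omega|_u^2/4}+\eps^2e^{|\omega|_u^2/4}},\qquad
\Psi(x,u)=(h_u*K_u)(x).
\end{gather*}
If $W,W'$ are independent with density $\phi_{u/2}$, then $W'+W$ and $W'-W$ are independent with density $\phi_u$. Hence $G(\cdot,u)=h_u*\phi_{u/2}$. Taking Fourier transforms shows that $K_u*\phi_u+\eps^2K_u=\phi_{u/2}$, so
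\begin{equation}\label{eq:ident}
\int\Psi(\mu+x,u)\phi_u(x)\,dx=G(\mu,u)-\eps^2\Psi(\mu,u).
\end{equation}

The new estimator $U$ vanishes at terminal states and is otherwise defined by
\begin{subequations}\label{eq:new}
\begin{align}
U(z)&=\viid(z)+\sum_i\hat p_i^2\,U(s_i),\label{eq:newa}\\
U(s)&=\begin{cases}U(s,\hat a),&\text{if the gap of $x$ is at least }\lambda,\\
\Psi(x,\bar y)/N(s),&\text{otherwise.}\end{cases}\label{eq:newb}
\end{align}
\end{subequations}
Here $x=\sqrt{N(s)}\,\hat Q(s,\cdot)$, $y=N(s)\,U(s,\cdot)$, and $\bar y$ is the projection of $y$ onto $[1/\ell,\ell]^J$. The estimator uses the same node-local statistics as \eqref{eq:old} and no additional samples. Negative values are retained during the recursion. Taking the positive part of a reported value can only reduce its error.

\begin{lemma}\label{lem:ker}
The following hold uniformly over $x\in\mathbb R^J$ and $u\in[1/\ell,\ell]^J$.
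\begin{itemize}
\item[(i)] For every partial derivative $\partial$ in $(x,u)$ of order $0$, $1$, or $2$,
\[
|\partial K_u(x)|\lesssim\eps^{-1}e^{-|x|/(3\ell)},\qquad|\partial\Psi(x,u)|\lesssim\eps^{-1}.
\]
\item[(ii)] If $x$ has gap at least $\lambda$ and largest coordinate $x_a$, then $|\Psi(x,u)-u_a|\lesssim\eps^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $K$ be the kernel for $u=(1,\dots,1)$. Then $\tilde K(\omega)=1/(2\eps\cosh\tau)$ with $\tau=\omega\cdot\omega/4-\ell$. Replace $\omega$ by $\omega+\mathrm i\eta$, where $|\eta|\le1/(2\sqrt\ell)$. If $|\operatorname{Re}\tau|\le1$, then $|\omega|^2\le9\ell$, so $|\operatorname{Im}\tau|\le3/4$. It follows that, for all real $\omega$,
\[
|\cosh\tau|^2=\sinh^2(\operatorname{Re}\tau)+\cos^2(\operatorname{Im}\tau)\ge ce^{2|\operatorname{Re}\tau|}.
\]
Thus $\tilde K$ is analytic in this tube and bounded there by $C\eps^{-1}\exp(-\bigl||\omega|^2/4-\ell\bigr|)$. Shifting the contour in the inversion formula shows that $K$ and its first two derivatives are $\lesssim\eps^{-1}e^{-|x|/(2\sqrt\ell)}$. The first bound follows from the chain rule and
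\[
K_u(x)=\Bigl(\prod_au_a^{-1/2}\Bigr)K\bigl((x_a/\sqrt{u_a})_a\bigr).
\]
Since $|\max(y+w)-\max(y-w)|\le2|w|$, the function $h_u$ and its first two $u$-derivatives are $\lesssim1$ uniformly in $y$. Placing all $x$-derivatives on $K_u$ gives the second bound.

(ii) If $|y-x|\le\lambda/4$ and $|w|\le\lambda/4$, then $\max(y+w)-\max(y-w)=2w_a$. Since $\int2w_a^2\phi_{u/2}(w)\,dw=u_a$, the difference $h_u(y)-u_a$ is negligible for such $y$. By (i), the integral of $|K_u|$ outside the ball of radius $\lambda/4$ is negligible. Finally, $\int K_u=1/(1+\eps^2)$.
\end{proof}

The derivatives of $\Psi$ can be as large as $\eps^{-1}$, and its arguments will have errors of order $\eps$. A direct Lipschitz bound would therefore give an error of constant order. The next lemma shows that certain errors are not amplified in expectation. A random variable has \emph{degree at most $d$} if it is a finite sum of square-integrable functions of at most $d$ blocks each. The proof uses Hoeffding's orthogonal decomposition~\cite{hoeffding}.

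\begin{lemma}\label{lem:deg}
Let $X=(X_1,\dots,X_J)$ with $X_a=\sum_{j\in B_a}\xi_j$. Suppose that the $B_a$ partition a finite family of independent blocks, and that $\xi_j$ is a centered function of block $j$. Suppose also that each $X_a$ is sub-Gaussian, $u_a=\Var X_a\in[c,C]$, and $\sum_j\E\xi_j^4\le C\eps^2$. Then, uniformly in $\mu$:
\begin{itemize}
\item[(i)] $|\E\Psi(\mu+X,u)-G(\mu,u)|\lesssim\eps$;
\item[(ii)] $|\E[D\,\partial\Psi(\mu+X,u)]|\lesssim\|D\|_2$ for every $D$ of degree at most $d\le C$ and every first-order partial derivative $\partial$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with a Fourier estimate. Let $\nu$ be a signed measure with $|\nu|(\mathbb R^J)\le2$ and with $|\nu|(\{|x|>\lambda\})$ negligible. Suppose that, for some $\delta\ge\eps$,
\begin{equation}\label{eq:low}
|\tilde\nu(\omega)|\lesssim\delta e^{-|\omega|_u^2/2}\qquad\text{whenever }|\omega|_u^2\le16\ell .
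\end{equation}
We claim that, if $M$ is $K_u$ or one of its first-order partial derivatives and $g$ is bounded, then
\begin{equation}\label{eq:claim}
\Bigl|\int(g*M)(\mu+x)\,\nu(dx)\Bigr|\lesssim\delta\|g\|_\infty .
\end{equation}
The reflection of $\nu$ satisfies the same hypotheses, so it suffices to show that $\int|M*\nu|\lesssim\delta$. From the formula for $\tilde K_u$,
\[
|\tilde M(\omega)|\le C(1+|\omega|^2)\min\bigl\{e^{|\omega|_u^2/4},\ \eps^{-2}e^{-|\omega|_u^2/4}\bigr\}.
\]
Splitting the inversion integral at $|\omega|_u^2=16\ell$ gives $\|M*\nu\|_\infty\lesssim\delta+\eps^{-2}e^{-4\ell}\lesssim\delta$. The ball of radius $2\lambda$ has volume $\lesssim1$. Outside it, the integral of $|M*\nu|$ is at most $\|M\|_1|\nu|(\{|x|>\lambda\})+2\int_{|x|>\lambda}|M|$, which is negligible by Lemma~\ref{lem:ker}(i). This proves \eqref{eq:claim}.

(i) Let $|\omega|_u^2\le16\ell$, and put $f_j=\E e^{\mathrm i\omega_a\xi_j}$ for $j\in B_a$. The Cauchy--Schwarz inequality gives $\max_j\E\xi_j^2\le C\eps$ and $\sum_j\E|\xi_j|^3\le C\eps$. Hence $|1-f_j|\le1/2$, and
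\[
\log f_j=-\tfrac12\omega_a^2\E\xi_j^2+O\bigl(|\omega|^3\E|\xi_j|^3+|\omega|^4\E\xi_j^4\bigr).
\]
Summing over $j$ yields
\begin{equation}\label{eq:cf}
\prod_jf_j=e^{-|\omega|_u^2/2}\bigl(1+O(\ell^{3/2}\eps)\bigr).
\end{equation}
Thus the law of $X$ minus $\phi_u(x)\,dx$ satisfies \eqref{eq:low} with $\delta=\eps$. Now combine \eqref{eq:claim}, \eqref{eq:ident}, and $\eps^2|\Psi|\lesssim\eps$.

(ii) Normalize $\|D\|_2=1$, and let $\nu(A)=\E[D\,\mathbf 1\{X\in A\}]$. The mass and tail conditions follow from the Cauchy--Schwarz inequality. For $\omega$ as above, put $\chi_j=e^{\mathrm i\omega_a\xi_j}/f_j-1$. These variables are independent and centered, and
\[
\E|\chi_j|^2=\frac{1-|f_j|^2}{|f_j|^2}\le4\omega_a^2\,\E\xi_j^2,\qquad
e^{\mathrm i\omega\cdot X}=\Bigl(\prod_jf_j\Bigr)\sum_S\prod_{j\in S}\chi_j ,
\]
where $S$ ranges over sets of blocks. The products indexed by $S$ are mutually orthogonal. Those with $|S|>d$ are orthogonal to $D$, since each summand of $D$ omits a block in $S$. By \eqref{eq:cf},
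\[
|\tilde\nu(\omega)|\le\Bigl|\prod_jf_j\Bigr|\Bigl(\sum_{r=0}^d\Bigl(\sum_j\E|\chi_j|^2\Bigr)^r\Bigr)^{1/2}\lesssim e^{-|\omega|_u^2/2}.
\]
Hence \eqref{eq:claim} holds with $\delta=1$. The function $\partial\Psi$ is a sum of at most two convolutions $g*M$ with $\|g\|_\infty\lesssim1$, which completes the proof.
\end{proof}

\begin{theorem}[Uniform relative error]\label{thm:upper}
Assume (A1)--(A3) and $\max\{n^{-1/2},\rho^{1/4}\}\le\eps\le\eps_0$. For every pair $z$, the estimator \eqref{eq:new} satisfies
\[
\Bigl\|\frac{U(z)}{\zeta^2(z)}-1\Bigr\|_2\le C\eps\log^C(1/\eps),
\]
where $C$ and $\eps_0$ depend only on $H$ and $\kappa$.
\end{theorem}

\begin{proof}
Increasing $\rho$ preserves (A3), so we take $\rho=\eps^4$. We prove the following statements together by induction.
\begin{itemize}
\item[(a)] $N\|U(z)-\zeta^2(z)\|_2\lesssim\eps$ and $N\|U(z)\|_4\lesssim\eps^{-1}$.
\item[(b)] There are variables $Q^\circ(z)$ and $U^\circ(z)$, of degree at most $C$ in the blocks of $z$, such that $\sqrt N\|\hat Q(z)-Q^\circ(z)\|_2$ and $N\|U(z)-U^\circ(z)\|_2$ are negligible.
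\item[(c)] $N(s)\|U(s)\|_4\lesssim\eps^{-1}$. If $s$ is uncontested, then $N(s)\|U(s)-U(s,a^*)\|_2$ is negligible.
\item[(d)] $N(s)\,|\E U(s)-\zeta^2(s)|\lesssim\eps$.
\end{itemize}
Since $\zeta^2(z)\ge1/(\kappa N)$, statement (a) implies the theorem. Assume that (a)--(d) hold in all later periods.

\emph{Proof of (a).} We have $\E|\hat p-p|\le N^{-1/2}$, and changing one sample changes $|\hat p-p|$ by at most $\sqrt2/N$. The bounded differences inequality therefore gives $\bigl\||\hat p-p|\bigr\|_8\le C/\sqrt N$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
\sum_i\frac{|\hat p_i^2-p_i^2|}{N(s_i)}\le2\eps\sqrt{\kappa/N}\,|\hat p-p|+\eps^2|\hat p-p|^2 .
\]
Consequently,
\begin{equation}\label{eq:weights}
\Bigl\|\sum_i\frac{|\hat p_i^2-p_i^2|}{N(s_i)}\Bigr\|_4\le\frac{C\eps}N,\qquad
\Bigl\|\sum_i\frac{\hat p_i^2}{N(s_i)}\Bigr\|_4\le\frac CN .
\end{equation}
The $U(s_i)$ are independent of each other and of $\hat p$, and $\viid(z)\le C/N$. Minkowski's inequality conditional on $\hat p$, together with (c) and \eqref{eq:weights}, gives the $L^4$ bound. Next, by \eqref{eq:yue},
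\begin{align*}
U(z)-\zeta^2(z)={}&\Bigl(\viid(z)-\frac{\sigma^2(z)}N\Bigr)+\sum_i\hat p_i^2\bigl(\E U(s_i)-\zeta^2(s_i)\bigr)+\sum_i(\hat p_i^2-p_i^2)\zeta^2(s_i)\\
&-\frac1N\sum_ip_i(1-p_i)\zeta^2(s_i)+\sum_i\hat p_i^2\bigl(U(s_i)-\E U(s_i)\bigr).
\end{align*}
The first four terms are $\lesssim\eps/N$ in $L^2$, by Lemma~\ref{lem:lin}(i) and (iv), statement (d), and \eqref{eq:weights}.

The last term has second moment $\sum_i\E\hat p_i^4\,\Var U(s_i)$, and binomial moments give $\E\hat p_i^4\le15(p_i^4+p_i/N^3)$. By (c), every successor has $\Var U(s_i)\lesssim\eps^{-2}/N(s_i)^2\le\eps^2$. By (c) and (a), a heavy successor has $\Var U(s_i)\lesssim\eps^2/N(s_i)^2$. Using \eqref{eq:basic}, we obtain
\[
\sum_i\E\hat p_i^4\,\Var U(s_i)\lesssim\frac1{N^2}\Bigl(\eps^{-2}\sum_{i\text{ light}}p_i^2+\eps^2\sum_{i\text{ heavy}}p_i^2\Bigr)+\frac{\eps^2}{N^3}\lesssim\frac{\eps^2}{N^2}.
\]

\emph{Proof of (b).} Define $Q^\circ(z)$ and $U^\circ(z)$ by \eqref{eq:Q} and \eqref{eq:newa}, with one change. At each heavy successor, replace $\hat V(s_i)$ by $Q^\circ(z_i^*)$, including inside $\viid$, and replace $U(s_i)$ by $U^\circ(z_i^*)$.

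The inputs from light successors have degree at most one. If all inputs have degree at most $d$, then each summand in \eqref{eq:Q} has degree at most $d+1$. The sample variance is quadratic in these summands, and $\hat p_i^2$ has degree at most two. The outputs therefore have degree at most $2d+2$, so the degrees are bounded in terms of $H$.

The modified summands still lie in $[0,H]$. With $E=\sum_{i\text{ heavy}}|\hat V(s_i)-Q^\circ(z_i^*)|$, we thus have
\[
|\hat Q(z)-Q^\circ(z)|\le E,\qquad
|U(z)-U^\circ(z)|\le\frac{CE}N+\sum_{i\text{ heavy}}|U(s_i)-U^\circ(z_i^*)|.
\]
There are at most $\eps^{-4}$ heavy successors, and each has $N(s_i)\ge\eps^4N/\kappa$. These polynomial factors preserve negligibility. The claim follows from Lemma~\ref{lem:lin}(ii) and the induction hypotheses (b) and (c).

\emph{Proof of (c).} We have $|U(s)|\le\sum_a|U(s,a)|+|\Psi(x,\bar y)|/N(s)$, so the $L^4$ bound follows from (a) and Lemma~\ref{lem:ker}(i). If $s$ is uncontested, Lemma~\ref{lem:lin}(ii) shows that $U(s)=U(s,a^*)$ outside an event of negligible probability. H\"older's inequality gives the second claim.

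\emph{Proof of (d).} Let $x,y,\bar y$ be as in \eqref{eq:newb}, and put
\[
\mu=\sqrt{N(s)}\,q(s,\cdot),\quad X_a=\sqrt{N(s)}\,L(s,a),\quad u_a=\Var X_a,\quad D=(x-\mu-X,\;y-u).
\]
Different actions have disjoint subtrees, so their blocks are jointly independent. By Lemma~\ref{lem:lin}, we have $u_a=N(s)\zeta^2(s,a)+O(\eps)$, and $X$ satisfies the hypotheses of Lemma~\ref{lem:deg}. Lemma~\ref{lem:lin}(iii) and (a) give $\E|D|^2\lesssim\eps^2$.

For small $\eps$, the point $u$ lies at distance at least $c$ from the complement of $[1/\ell,\ell]^J$. Hence $|\bar y-u|\le|y-u|$ and $|\bar y-y|\le C|y-u|^2$. In both cases of \eqref{eq:newb}, Lemma~\ref{lem:ker}(ii) gives
\[
|N(s)U(s)-\Psi(x,\bar y)|\lesssim\eps^2+|\bar y-y|.
\]
Taylor's theorem and Lemma~\ref{lem:ker}(i) now yield
\[
N(s)U(s)=\Psi(\mu+X,u)+D\cdot\nabla\Psi(\mu+X,u)+r,\qquad|r|\lesssim\eps^2+\eps^{-1}|D|^2 .
\]
In particular, $\E|r|\lesssim\eps$. By (b), each coordinate of $D$ is at negligible $L^2$ distance from a variable of degree at most $C$. Since $|\nabla\Psi|\lesssim\eps^{-1}$, Lemma~\ref{lem:deg}(ii) shows that the linear term has expectation $\lesssim\eps$ in absolute value. By Lemma~\ref{lem:deg}(i),
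\[
|N(s)\,\E U(s)-G(\mu,u)|\lesssim\eps .
\]
Finally, $\sqrt{G(\mu,u)}$ is Lipschitz in $(\sqrt{u_a})_a$, uniformly in $\mu$. Theorem~\ref{thm:var} therefore gives $G(\mu,u)=N(s)\zeta^2(s)+O(\eps)$, which proves (d).
\end{proof}

Two cases illustrate the theorem, both under (A1) and (A2).
\begin{itemize}
\item \emph{Separated actions.} The bound $|m(s)-\max_aq(s,a)|\le\E M_s\le C/\sqrt n$ implies, by induction, that $q$ is within $C/\sqrt n$ of the optimal Q-function. Take $\eps=n^{-1/2}$ in a fixed tree with unique optimal actions. No state is contested for large $n$, and the relative error is $n^{-1/2}$ up to logarithms.
\item \emph{Arbitrary gaps.} If all transition probabilities are $O(1/k)$, the relative error is $n^{-1/2}+k^{-1/4}$ up to logarithms, whatever the gaps. This includes the trees of Theorem~\ref{thm:old}. No relation between the growth of $n$ and $k$ is required.
\end{itemize}

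\section{A Matching Lower Bound}\label{sec:lower}
The exponent $1/4$ comes from the Fourier decay of the function $b$ in \eqref{eq:two}.

\begin{lemma}\label{lem:b}
$\displaystyle\tilde b(\omega)=\pi^{-1/2}\int_0^1(1-t^2)\,e^{-\omega^2(2-t^2)/4}\,dt$.
\end{lemma}

\begin{proof}
The variables $A=(Z_1+Z_2)/2$ and $B=(Z_1-Z_2)/2$ are independent $\mathcal N(0,1/2)$, and
\[
b(\theta)=\E\bigl[(Z_1+\theta)_+(Z_2-\theta)_+\bigr]=\E\bigl[\mathbf 1\{A>0\}\bigl(A^2-(\theta+B)^2\bigr)_+\bigr].
\]
For $v>0$, the transform of $y\mapsto(v^2-y^2)_+$ is $-(4/\omega)\,\partial_\omega(\sin(v\omega)/\omega)$. Thus
\[
\tilde b(\omega)=-\frac{4e^{-\omega^2/4}}{\sqrt\pi\,\omega}\,\partial_\omega\int_0^\infty e^{-v^2}\frac{\sin v\omega}\omega\,dv .
\]
By the standard formula for Dawson's integral, the last integral equals $\frac12\int_0^1e^{-\omega^2(1-t^2)/4}dt$. Differentiating gives the result.
\end{proof}

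In particular, $b$ is bounded and Lipschitz, and $\tilde b$ is positive and decreasing in $|\omega|$. Restricting the integral to $1-T^{-2}\le t\le1$ gives
\begin{equation}\label{eq:btail}
\tilde b(T)\ge cT^{-4}e^{-T^2/4},\qquad T\ge1 .
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H\ge2$, $\kappa\ge6$, and $0<\rho\le1$, and let $n\ge2$ be an integer. Let $W$ be any estimator based on all the samples, with the tree and transition probabilities known. There is an instance satisfying (A1)--(A3), with $p(s)\le\rho$ at every nonroot nonterminal state, whose root pair $z_0$ satisfies
\[
\E\Bigl|\frac W{\zeta^2(z_0)}-1\Bigr|\ge c\Bigl(n^{-1/2}+\frac{\rho^{1/4}}{\log^{7/2}(2/\rho)}\Bigr),
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
We use Le Cam's method, first with two points and then with two priors~\cite{tsybakov}. All instances have two periods and satisfy (A1) and (A2) with $\kappa=6$. The root has one action and $k=\max\{\lceil1/\rho\rceil,k_0\}$ equally likely successors, where $k_0$ is a large absolute constant. Its reward is independent of its transition.

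\emph{Step 1: the term $n^{-1/2}$.} Give each successor one action with a Bernoulli$(1/2)$ reward, give the root a Bernoulli$(\beta)$ reward, and use $n$ samples at every pair. By \eqref{eq:yue}, $n\zeta^2(z_0)$ equals $\beta(1-\beta)$ plus a bounded term that does not depend on $\beta$. For $\beta=1/4$ and $\beta=1/4+1/(10\sqrt n)$, these values differ by at least $c/\sqrt n$. By Pinsker's inequality, the two data distributions have total variation distance at most $1/2$. This gives the lower bound $c/\sqrt n$.

It remains to prove the bound $ck^{-1/4}(\log k)^{-7/2}$. By what we have just shown, we may assume that
\begin{equation}\label{eq:nlarge}
n\ge C_1\sqrt k\,(\log k)^7
\end{equation}
for a large absolute constant $C_1$.

\emph{Step 2: nearly tied successors.} Give the root $kn$ samples and a Bernoulli$(1/2)$ reward. Give $s_i$ two actions, with $n$ samples each and Bernoulli rewards of means $\beta_i$ and $1-\beta_i$. The assumptions hold when all $\beta_i\in[1/4,3/4]$; call such an instance admissible. Put
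\[
\theta_i=\sqrt{n/2}\,\log\frac{\beta_i}{1-\beta_i}.
\]
Each of the two sample means has variance $\operatorname{sech}^2(\theta_i/\sqrt{2n})/(4n)$. The argument of $b$ in \eqref{eq:two} is $\sqrt{2n}\sinh(\theta_i/\sqrt{2n})$, which equals $\theta_i+O(\theta_i^2/\sqrt n)$ in an admissible instance. Applying Theorem~\ref{thm:var} to the one-period tree at $s_i$, with $\eps=n^{-1/2}$, gives
\[
4n\zeta^2(s_i)=1-2b(\theta_i)+O\bigl((1+\theta_i^2)/\sqrt n\bigr).
\]
Also, $(m(s_i)-1/2)^2\le C(1+\theta_i^2)/n$. By \eqref{eq:yue}, admissible instances satisfy $kn\zeta^2(z_0)\le C$ and
\begin{equation}\label{eq:target}
4kn\,\zeta^2(z_0)=2-\frac2k\sum_ib(\theta_i)+O\Bigl(\frac1{k\sqrt n}\sum_i(1+\theta_i^2)\Bigr).
\end{equation}

\emph{Step 3: two priors with close data distributions.} Put $T=(\log k+10)^{1/2}$ and $\alpha=n/T^2$, so that $\alpha\ge\sqrt k$ by \eqref{eq:nlarge}. Let $\Pi$ be the Beta$(\alpha,\alpha)$ law for $\beta$, and let $\theta$ be the corresponding transformed variable. With $c_T=\E_\Pi\cos T\theta$, define the probability measures
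\[
d\Pi_\pm=\bigl(1\pm\tfrac12(\cos T\theta-c_T)\bigr)\,d\Pi .
\]
Draw all the $\beta_i$ independently from $\Pi_+$, or all independently from $\Pi_-$.

After flipping the rewards of the second action, the data at one successor are $2n$ Bernoulli$(\beta)$ trials. Under $\Pi$, the posterior is Beta$(\alpha_1,\alpha_2)$ with $\alpha_1+\alpha_2=2M$, where $M=n+\alpha$. Put $v=T\sqrt{n/2}$. The beta integral and the product formula for the gamma function give
\[
\bigl|\E_\Pi[e^{\mathrm iT\theta}\mid\text{data}]\bigr|^2
=\prod_{r=1}^2\frac{|\Gamma(\alpha_r+\mathrm iv)|^2}{\Gamma(\alpha_r)^2}
=\prod_{r=1}^2\prod_{j\ge0}\Bigl(1+\frac{v^2}{(\alpha_r+j)^2}\Bigr)^{-1}.
\]
The function $t\mapsto\log(1+v^2/t^2)$ is convex and decreasing for $t>0$. The negative logarithm of the product is therefore at least
\[
2\int_M^\infty\log\Bigl(1+\frac{v^2}{t^2}\Bigr)dt\ge\frac{2v^2}M-\frac{v^4}{3M^3}\ge\frac{T^2}{1+T^{-2}}-\frac{T^4}{12n}\ge T^2-2 .
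\]
Hence, for every outcome, the posterior mean of $\cos T\theta$ is at most $\eta=e^{-4}/\sqrt k$ in absolute value. In particular, $|c_T|\le\eta$.

By Bayes' formula, the law of one successor's data under $\Pi_\pm$ has density in $[1-\eta,1+\eta]$ relative to its law under $\Pi$. For $k$ successors, each of the two $\chi^2$ divergences is thus at most $(1+\eta^2)^k-1<10^{-3}$. The root samples do not depend on the $\beta_i$. The full data distributions under the two priors therefore have total variation distance less than $1/10$.

\emph{Step 4: the variances are separated.} Under $\Pi$, the variable $\theta$ is $\sqrt{n/2}$ times the difference of the logarithms of two independent Gamma$(\alpha)$ variables. Its characteristic function $\psi$ is therefore nonnegative, and
\[
\E_\Pi\theta^2=n\sum_{j\ge0}(\alpha+j)^{-2}\le2T^2 .
\]
It follows that $\psi\ge3/4$ on $[0,1/(2T)]$. By Fourier inversion, Lemma~\ref{lem:b}, and \eqref{eq:btail},
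\[
\E_\Pi[b(\theta)\cos T\theta]=\frac1{2\pi}\int\tilde b(T-\omega)\psi(\omega)\,d\omega\ge cT^{-5}e^{-T^2/4}.
\]
Since $|c_T|\le k^{-1/2}$, for large $k_0$ we obtain
\[
\Delta:=\E_{\Pi_+}b-\E_{\Pi_-}b=\E_\Pi[b(\theta)\cos T\theta]-c_T\E_\Pi b\ge ck^{-1/4}(\log k)^{-5/2}.
\]

\emph{Step 5: reduction to testing.} The densities of $\Pi_\pm$ relative to $\Pi$ are at most $2$. Comparing the beta density outside $[1/4,3/4]$ with its values on $[1/3,2/3]$ gives $\Pi(\beta\notin[1/4,3/4])\le3(27/32)^{\alpha-1}$. By a union bound and the Chebyshev and Markov inequalities, under either prior there is probability at least $0.9$ that the instance is admissible and
\[
\Bigl|\frac1k\sum_ib(\theta_i)-\E_{\Pi_\pm}b\Bigr|\le\frac C{\sqrt k},\qquad\frac1k\sum_i\theta_i^2\le CT^2 .
\]
On this event, \eqref{eq:nlarge} and \eqref{eq:target} place $4kn\zeta^2(z_0)$ within $\Delta/2$ of $2-2\E_{\Pi_\pm}b$, provided that $k_0$ and $C_1$ are large. These two centers are $2\Delta$ apart.

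Consider the test that selects the center closer to $4knW$. By Step~3, it errs with probability at least $0.45$ under one of the priors. Under that prior, with probability at least $0.35$, the instance is admissible and $4kn|W-\zeta^2(z_0)|\ge\Delta/2$. Since $kn\zeta^2(z_0)\le C$, some admissible instance has expected relative error at least $c\Delta$.
\end{proof}

The instances in Theorem~\ref{thm:lower} satisfy (A3) for every $\eps$. Take $\eps=\max\{n^{-1/2},\rho^{1/4}\}\le\eps_0$. For fixed $H\ge2$ and $\kappa\ge6$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\frac{c\,\eps}{\log^{7/2}(1/\eps)}\ \le\ \inf_W\ \sup_{\text{(A1)--(A3)}}\ \Bigl\|\frac W{\zeta^2(z_0)}-1\Bigr\|_2\ \le\ C\eps\log^C(1/\eps).
\]
For fixed $\rho>0$, the lower bound stays positive as $n\to\infty$. Thus the restriction on contested states in (A3) cannot be replaced by larger sample sizes.

\section{Conclusion}\label{sec:concl}
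We studied the variance of Q-function estimators in search trees with nearly tied actions. The results are (i) a variance recursion that extends the decomposition of~\cite{yue} through the Bellman maximum; (ii) a node-local estimator whose finite-sample relative error is controlled at every depth; and (iii) a lower bound showing that its rate, $n^{-1/2}+\rho^{1/4}$, is minimax up to logarithmic factors.

The analysis keeps the independent sampling model of~\cite{yue} and adds bounded rewards, nondegenerate noise, and balanced sample sizes. It does not cover shared states or sample sizes that adapt to the same data. Choosing $\eps$ requires an upper bound on $\rho$. We have not optimized the constants, the logarithmic factors, or their dependence on the horizon, and we have not tested the estimator numerically. These are natural directions for further work.

\begin{thebibliography}{99}
\bibitem{li} Y. Li, M. C. Fu, and J. Xu, ``An optimal computing budget allocation tree policy for Monte Carlo tree search,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
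\bibitem{yue} Z. Yue, J. Xu, C.-H. Chen, H. El-Amine, and M. C. Fu, ``Consistent variance estimation for Q-function estimators in finite-horizon MDP tree search,'' arXiv:2607.14555, 2026.
\bibitem{mannor} S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis, ``Bias and variance approximation in value function estimates,'' \emph{Management Sci.}, vol.~53, 2007.
\bibitem{zhu} Y. Zhu, J. Dong, and H. Lam, ``Uncertainty quantification and exploration for reinforcement learning,'' arXiv:1910.05471.
\bibitem{fang} Z. Fang and A. Santos, ``Inference on directionally differentiable functions,'' \emph{Rev. Econ. Stud.}, vol.~86, pp.~377--412, 2019.
\bibitem{hirano} K. Hirano and J. R. Porter, ``Impossibility results for nondifferentiable functionals,'' \emph{Econometrica}, vol.~80, pp.~1769--1790, 2012.
\bibitem{lu} N. Lu, E. Lee, R. Ao, D. Simchi-Levi, and J. Lu, ``Optimal value inference for reinforcement learning,'' arXiv:2609.09981, 2026.
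\bibitem{clark} C. E. Clark, ``The greatest of a finite set of random variables,'' \emph{Oper. Res.}, vol.~9, 1961.
\bibitem{tesauro} G. Tesauro, V. T. Rajan, and R. Segal, ``Bayesian inference in Monte-Carlo tree search,'' in \emph{Proc. UAI}, 2010.
\bibitem{fan} J. Fan, ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Ann. Statist.}, vol.~19, pp.~1257--1272, 1991.
\bibitem{butucea} C. Butucea and F. Comte, ``Adaptive estimation of linear functionals in the convolution model and applications,'' \emph{Bernoulli}, vol.~15, 2009.
\bibitem{pensky} M. Pensky, ``Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity,'' arXiv:1411.1660.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616.
\bibitem{rio} E. Rio, ``Upper bounds for minimal distances in the central limit theorem,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~45, pp.~802--817, 2009.
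\bibitem{bobkov} S. G. Bobkov, ``Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances,'' \emph{Probab. Theory Relat. Fields}, vol.~170, pp.~229--262, 2018.
\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
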